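\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Mirror Descent on Trajectories for Distributed Sampling\\ with Arbitrary Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent minimizes a function that is smooth and strongly convex relative to a mirror map at a rate that depends only on the relative condition number $\kappa$. Its known sampling analogues require self-concordance of the mirror map, or a variant of it, and a number of steps polynomial in the dimension $d$. We show that both requirements can be removed if one counts rounds of gradient evaluations, the quantity that determines how often a network must communicate. For every essentially smooth mirror map we sample from $e^{-f}$ to total variation error $\varepsilon$ in $O(\kappa\log(\kappa d\Lambda/\varepsilon))$ rounds, where $\Lambda$ bounds the initial function gap and an aspect ratio of $f$. Each round evaluates a batch of gradients whose size is polynomial in $d$, $\Lambda$ and $1/\varepsilon$, and computations that involve only the mirror map are not counted. Preconditioning reduces the dependence of the batch size on $\Lambda$ to a polylogarithm, at the price of a factor $O(\log\Lambda)$ in the rounds. For the sum of the mirror map and a convex function that is smooth in a compatible norm, $\kappa$ improves to $\sqrt\kappa$. The method applies mirror descent to an entire Langevin trajectory. We also prove that the linear dependence on $\kappa$ cannot be improved in general. For the matrix entropy in dimension polynomial in $\kappa$, every randomized method with polynomial batches needs $\Omega(\kappa/\log d)$ rounds.
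\end{abstract}

\section{Introduction}
A good mirror map makes optimization insensitive to the Euclidean conditioning of a model. If $f$ is $\mu$-strongly convex and $L$-smooth relative to a convex function, then mirror descent converges linearly, with a rate determined by $\kappa=L/\mu$ alone \cite{BBT,LFN}. In a distributed setting each iteration requires the agents to communicate, so this is also a bound on the number of communication rounds.

Borovykh, Kantas, Parpas and Pavliotis \cite{BKPP} studied exact distributed mirror descent with Brownian noise. They observed that its discretization is biased when used for sampling, and they proposed comparing distributed sampling with distributed optimization as a direction for future work. In this paper we take up that comparison and ask: \emph{Can a network sample in as few rounds as mirror descent needs to optimize, whatever the mirror map?} The target distribution is
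\begin{equation}\label{eq:target}
\pi(dx)=Z^{-1}e^{-f(x)}\,dx,\qquad f=\sum_{i=1}^N f_i,
\end{equation}
on an open convex set $\cD\subset\R^d$. Agent $i$ has access to $\nabla f_i$, and the agents communicate over a connected graph $\mathcal G$. A \emph{round of width $T$} is the evaluation of $\nabla f$ at up to $T$ points, chosen using the results of earlier rounds. It costs one broadcast and one summation over the network.

\begin{example}\label{ex:poisson}
Let counts $b_l$ be Poisson with means $\inp{a_l}{x}$, where the $a_l$ are nonzero vectors with nonnegative entries, and let the observations be split among the agents. With independent Gamma priors of shape $\alpha+1>1$, the posterior on $(0,\infty)^d$ has
\[
f(x)=\sum_l\big(\inp{a_l}{x}-b_l\log\inp{a_l}{x}\big)+\sum_j(x_j-\alpha\log x_j).
\]
This function is not strongly convex and its gradient is not Lipschitz, so Euclidean guarantees do not apply. Relative to $\Phi(x)=-\alpha\sum_j\log x_j$ it has condition number at most $1+\sum_lb_l/\alpha$ \cite{BBT}, which does not involve $d$.
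\end{example}

The usual way to bring a mirror map into sampling is to change the diffusion. In continuous time this gives a dimension-free rate \cite{Chewi}. However, the noise then depends on the Hessian of the mirror map, and controlling the discretization requires assumptions on how that Hessian varies. A second approach is to evaluate many gradients at once and solve for a Langevin trajectory by Picard iteration \cite{ACV,ZS}. This needs a Lipschitz gradient.

We keep the Euclidean diffusion and use the mirror map only to \emph{solve for its trajectory}. For fixed noise, the trajectory is a zero of the sum of a monotone operator (the time derivative) and a gradient. The monotone part contributes a term of favourable sign to the Lyapunov function of mirror descent. The rate of mirror descent therefore survives, however long or finely discretized the trajectory is. Our contributions are as follows.

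\begin{itemize}
\item For every essentially smooth mirror map, and every $f$ with relative condition number $\kappa$, we sample from \eqref{eq:target} to total variation error $\varepsilon$ in $O(\kappa\log(\kappa d\Lambda/\varepsilon))$ rounds of width polynomial in $d,\Lambda,1/\varepsilon$ (Theorem~\ref{thm:main}). Here $\Lambda$ is a known bound on the initial gap times an aspect ratio of $f$ (Assumption~\ref{ass:init}). The mirror map need not be twice differentiable, strongly convex or self-concordant. Proximal steps with the mirror map are assumed exact and are not counted.
\item The same theorem gives $O(\sqrt\kappa\log(\kappa d\Lambda/\varepsilon))$ rounds when $f$ is the sum of a mirror map that is $1$-strongly convex in an arbitrary norm and a convex function that is $\kappa$-smooth in that norm.
\item Preconditioning makes the width polynomial in $d$, $1/\varepsilon$ and $\log\Lambda$, at the price of a factor $O(\log\Lambda)$ in the rounds (Theorem~\ref{thm:precond}).
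\item We prove a lower bound of $\Omega(\kappa/\log d)$ rounds for an explicit mirror map known to the algorithm, in dimension polynomial in $\kappa$ (Theorem~\ref{thm:lower}). It holds for randomized algorithms with up to $\exp(d^{1/4})$ evaluations. For constant accuracy and polynomially bounded $\Lambda$, the worst-case number of rounds in such dimensions is therefore $\kappa$, up to logarithmic factors.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Reference & Geometry & Rounds, in terms of $d$ & Points per round\\ \midrule
Distributed Langevin and HMC \cite{GGHZ,PDM,LWLS} & Euclidean & polynomial & one exchanged\\
OpenAI \cite{OAI} & Euclidean, $\kappa\le2$ & $d^{o(1)}$ & one\\
Parallel Picard \cite{ACV,ZS} & Euclidean & (poly)logarithmic & polynomial\\ \midrule
Mirror Langevin \cite{AC,LTVW,SWW} & self-concordance type & polynomial & one\\ \midrule
\textbf{This work} & any mirror map & logarithmic & polynomial\\ \bottomrule
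\end{tabular}
\caption{Selected guarantees for log-concave sampling, with the remaining parameters fixed.}
\label{tab:related}
\end{table}

\subsection{Previous work}
Table~\ref{tab:related} places our result among the closest ones. Decentralized and federated samplers have been analysed for Euclidean smoothness and strong convexity \cite{GGHZ,PDM}. Liang et al.\ \cite{LWLS} obtain $O((d/\varepsilon^2)^{1/3})$ communication rounds, and logarithmically many under low heterogeneity. In the centralized Euclidean setting with $\kappa\le 2$ and constant accuracy, $d^{o(1)}$ sequential queries suffice \cite{OAI}. With polynomial batches, Picard methods need $\kappa$ times a logarithmic or polylogarithmic number of rounds \cite{ACV,ZS}. These methods also cover log-Sobolev targets, which we do not. Dogariu \cite{Dog} gives lower bounds on the number of rounds at fixed Euclidean condition number.

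Mirror Langevin algorithms \cite{ZPFP,AC,LTVW,SWW} assume a form of self-concordance, and their iteration bounds are polynomial in $d$. Gopi et al.\ \cite{Gopi} treat general norms using log-Laplace transforms as mirror maps. We are not aware of an earlier bound logarithmic in $d$ under relative smoothness and relative strong convexity.

Several of our ingredients are known. Iterating on whole trajectories goes back to waveform relaxation \cite{LRS}. Bregman forward--backward splitting for monotone inclusions is studied in \cite{BC}. Our extrapolation and its one-step estimate follow accelerated Bregman methods \cite{AT,HRX} and their extension to variational inequalities \cite{CLO}. The discretization analysis follows the Wasserstein splitting arguments of \cite{Ber,DMM,SR}, with a volume estimate in place of their bounds on the gradient. Preconditioning by estimated covariances is standard for log-concave sampling \cite{LV}.

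Dragomir et al.\ \cite{DTAB} showed that mirror descent cannot be accelerated in general, and Aguirre and Ostrovskii \cite{AO} showed this for the entropy. Both results concern sequential optimization. Like \cite{DTAB}, we use a smoothed maximum of affine functions. To resist large batches we hide random directions in it, as in \cite{Nem,DG}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. The space $\R^d$ may be an affine subspace of a larger space, as it is for the simplex. The Bregman divergence of a differentiable function $g$ is $D_g(a,b)=g(a)-g(b)-\inp{\nabla g(b)}{a-b}$. A function $f$ is $\mu$-strongly convex and $L$-smooth relative to $\Phi$ if $\mu D_\Phi\le D_f\le LD_\Phi$. We use the three-point identity
\begin{equation}\label{eq:three}
D_\Phi(a,b)=D_\Phi(c,b)-D_\Phi(c,a)+\inp{\nabla\Phi(a)-\nabla\Phi(b)}{a-c}.
\end{equation}
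A convex function on $\cD$ is extended to the boundary by lower semicontinuity, and by $+\infty$ outside the closure. We write $\TV$, $\KL$ and $W_2$ for the total variation distance, relative entropy and quadratic Wasserstein distance, and $\cH(\rho)=\int\rho\log\rho$. In these expressions a random variable stands for its law. The letters $C,C_0,C_1,\dots$ denote absolute constants.

\section{Distributed Sampling by Mirror Descent: Dynamics on Trajectories}
The Langevin diffusion $dX=-\nabla f(X)\,dt+\sqrt2\,dB$ has invariant law $\pi$. Its implicit Euler discretization with step $h$ is
\begin{equation}\label{eq:implicit}
\frac{X_t-X_{t-1}}h+\nabla f(X_t)=\sqrt{2/h}\,\zeta_t,\qquad X_0=x_0,
\end{equation}
where $\zeta_1,\zeta_2,\dots$ are independent standard Gaussian vectors. Equivalently,
\begin{equation}\label{eq:prox}
U_t=X_{t-1}+\sqrt{2h}\,\zeta_t,\qquad X_t=\argmin_x\Big\{f(x)+\frac1{2h}|x-U_t|^2\Big\}.
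\end{equation}
The agents cannot afford to run \eqref{eq:prox}, since it takes polynomially many steps and each step is a distributed optimization problem. Instead we fix the noise and regard \eqref{eq:implicit} as one equation for $(X_1,\dots,X_\tau)$. Its gradient term comes from $\sum_tf(x_t)$, which has the same condition number relative to $\sum_t\Phi(x_t)$ as $f$ has relative to $\Phi$. Its difference term is monotone, because for $e_0=0$,
\begin{equation}\label{eq:monotone}
\sum_{t=1}^\tau\inp{e_t-e_{t-1}}{e_t}=\frac12|e_\tau|^2+\frac12\sum_{t=1}^\tau|e_t-e_{t-1}|^2 .
\end{equation}

\subsection{Trajectory Mirror Descent (TMD)}
Write $f=\Phi+g$. The method has parameters $\theta\in(0,1]$, $K\ge0$, $h>0$, a horizon $T$ and a number of rounds $\bar k$. One agent, called the root, knows $\Phi$. It draws $\tau$ uniformly from $\{0,\dots,T-1\}$ and independent standard Gaussian vectors $\zeta_1,\dots,\zeta_\tau,\zeta$. It sets $x_t^0=z_t^0=x_0$ for all $t$, and $z_0^k=x_0$ for all $k$. For $k=0,\dots,\bar k-1$ and $t=1,\dots,\tau$,
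\begin{equation}\label{eq:tmd}
\begin{split}
y_t^k&=(1-\theta)x_t^k+\theta z_t^k,\\
z_t^{k+1}&=\argmin_z\Big\{\inp{\nabla g(y_t^k)}{z}+\Phi(z)+KD_\Phi(z,z_t^k)
+\frac1{2h}\big|z-z_{t-1}^{k+1}-\sqrt{2h}\,\zeta_t\big|^2\Big\},\\
x_t^{k+1}&=(1-\theta)x_t^k+\theta z_t^{k+1}.
\end{split}
\end{equation}
The output is $\widehat X=z_\tau^{\bar k}+\sqrt{2h}\,\zeta$.

All the points $y_1^k,\dots,y_\tau^k$ are known at the start of iteration $k$, so the gradients $\nabla g(y_t^k)=\sum_i\nabla f_i(y_t^k)-\nabla\Phi(y_t^k)$ are obtained in one round. The root then computes $z_1^{k+1},\dots,z_\tau^{k+1}$ in order, using only $\Phi$. For $\theta=1$ and without the quadratic term, \eqref{eq:tmd} is ordinary mirror descent.

\section{Convergence Analysis of Trajectory Mirror Descent}
In this section we show that \eqref{eq:tmd} converges linearly to the solution of \eqref{eq:implicit}, at a rate that does not depend on $d$, $h$ or $T$. We begin with the assumptions. Proofs of the technical lemmas are collected in Appendix~\ref{app}.

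\subsection{Preliminaries and Assumptions}
\subsubsection{Mirror Maps}
\begin{assumption}\label{ass:mirror}
The mirror map $\Phi:\cD\to\R$ is essentially smooth. That is, it is convex and differentiable, and $|\nabla\Phi(x)|\to\infty$ as $x$ approaches a boundary point of $\cD$.
\end{assumption}

\subsubsection{Model Assumptions}
The next assumption covers the unaccelerated and accelerated regimes together.
\begin{assumption}\label{ass:model}
Each $f_i$ is differentiable on $\cD$ and $g=f-\Phi$ is convex. There are known $\theta\in(0,1]$ and $K\ge0$ such that, for all $x,a,b\in\cD$,
\begin{equation}\label{eq:scaling}
D_g\big((1-\theta)x+\theta a,\ (1-\theta)x+\theta b\big)\le\theta K D_\Phi(a,b).
\end{equation}
We put $\Gamma=K+1/\theta$.
\end{assumption}

\begin{remark}\label{rem:cases}
The individual $f_i$ need not be convex. The main cases are the following.
\begin{itemize}
\item[(a)] If $f$ is $\mu$-strongly convex and $L$-smooth relative to an essentially smooth $\Phi_0$, take $\Phi=\mu\Phi_0$, $\theta=1$ and $K=L/\mu-1$. Then $\Gamma=\kappa=L/\mu$. The root may use its own function as $\Phi_0$, as in statistical preconditioning \cite{Hen}.
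\item[(b)] Suppose that $\Phi$ is $1$-strongly convex and $g$ is convex and $\kappa$-smooth in some norm $\|\cdot\|$, with $\kappa\ge1$. The left side of \eqref{eq:scaling} is at most $\kappa\theta^2\|a-b\|^2/2\le\kappa\theta^2D_\Phi(a,b)$. Taking $\theta=\kappa^{-1/2}$ and $K=\sqrt\kappa$ gives $\Gamma=2\sqrt\kappa$. An example is the negative entropy on the simplex with the $\ell_1$ norm.
\end{itemize}
\end{remark}

As in optimization, some information about the scale of the problem is needed.
\begin{assumption}\label{ass:init}
The value $f^\star=\inf f$ is finite. There are known $x_0$, $0<r\le R$ and $\Delta\ge1$ such that $B(x_0,r)\subset\cD$ and
\[
f(x)\le f^\star+\Delta\ \text{ if }|x-x_0|\le r,\qquad
f(x)\ge f^\star+\Delta+1\ \text{ if }|x-x_0|\ge R .
\]
We put $\Lambda=2\Delta R/r$.
\end{assumption}
The point $x_0$ need not be close to the mode, and no warm start is assumed. The algorithm uses only gradients, so in Sections 3 and 4 we normalize $f^\star=0$.

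\begin{lemma}\label{lem:basic}
Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold.
\begin{itemize}
\item[(i)] The minimizers in \eqref{eq:prox} and \eqref{eq:tmd} exist, are unique and lie in $\cD$.
\item[(ii)] $|\nabla f(x_0)|\le\Delta/r$, and $|x-x_0|\le R(1+f(x))$ for all $x$.
\item[(iii)] $\pi(f\ge\lambda)\le2^de^{-\lambda/2}$ for all $\lambda$, and $\int|x-x_0|^2d\pi\le C_0d^2R^2$ with $C_0\ge1$.
\end{itemize}
\end{lemma}

\subsubsection{Network Assumptions}
The graph $\mathcal G$ is fixed, undirected and connected, and messages are vectors of real numbers. Fix a breadth-first spanning tree at the root. In a round of width $T$, the root sends the query points down the tree, and the partial sums of the local gradients are sent back up. A round therefore takes at most $2\diam(\mathcal G)$ communication steps, with messages of at most $Td$ numbers. Only the root needs randomness or knowledge of $\Phi$.

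\subsection{Convergence Analysis}
Let $(X_t)$ solve \eqref{eq:implicit} with the noise used by the algorithm. Our Lyapunov function is
\begin{equation}\label{eq:lyap}
V_k=\sum_{t=1}^\tau\Big(D_f(x_t^k,X_t)+\theta(1+K)D_\Phi(X_t,z_t^k)\Big).
\end{equation}
We first bound its initial value. The trajectory may visit regions where $\nabla f$ is very large, so we use the equation itself in place of a bound on the gradient.

\begin{lemma}\label{lem:V0}
Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold, and suppose that $\Delta\sqrt{2h}\le r$ and $T\ge d+\Delta$. Then $\E V_0\le2\Gamma T^2$.
\end{lemma}
\begin{proof}
Extend the trajectory to time $T$ and put $u_t=X_t-x_0$. Each $X_t$ is square integrable, because the proximal map is $1$-Lipschitz. Since $g$ is convex we have $D_\Phi\le D_f$, and therefore
\begin{equation}\label{eq:V0}
V_0\le\Gamma\sum_{t=1}^T\big(D_f(x_0,X_t)+D_f(X_t,x_0)\big)
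=\Gamma\sum_{t=1}^T\inp{\nabla f(X_t)-\nabla f(x_0)}{u_t}.
\end{equation}
Taking the inner product of \eqref{eq:implicit} with $hu_t$ gives
\[
\begin{split}
h\inp{\nabla f(X_t)}{u_t}+\tfrac12|u_t|^2-\tfrac12|u_{t-1}|^2
&=\sqrt{2h}\inp{\zeta_t}{u_{t-1}}+\sqrt{2h}\inp{\zeta_t}{u_t-u_{t-1}}-\tfrac12|u_t-u_{t-1}|^2\\
&\le\sqrt{2h}\inp{\zeta_t}{u_{t-1}}+h|\zeta_t|^2 .
\end{split}
\]
The vector $\zeta_t$ is independent of $u_{t-1}$. Hence, for every $s\le T$,
\[
\tfrac12\E|u_s|^2+h\sum_{t=1}^s\E\inp{\nabla f(X_t)}{u_t}\le hsd .
\]
By convexity, $\inp{\nabla f(X_t)}{u_t}\ge f(X_t)-f(x_0)\ge-\Delta$, so $\E|u_s|^2\le2hT(d+\Delta)$. Substituting these bounds and Lemma~\ref{lem:basic}(ii) into \eqref{eq:V0},
\[
\E V_0\le\Gamma T\Big(d+\frac\Delta r\sqrt{2hT(d+\Delta)}\Big)\le2\Gamma T^2 .\qedhere
\]
\end{proof}

The following is the main result of this section.
\begin{proposition}[Convergence of the iteration \eqref{eq:tmd}]\label{prop:contract}
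Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold. For every $h>0$, every $\tau$ and every realization of the noise,
\[
V_{k+1}+\frac\theta{2h}|z_\tau^{k+1}-X_\tau|^2\le\Big(1-\frac1\Gamma\Big)V_k .
\]
\end{proposition}
\begin{proof}
Fix $t$. Write $x,y,z,X$ for $x_t^k,y_t^k,z_t^k,X_t$, and $x^+,z^+$ for the new iterates. By \eqref{eq:scaling} and the convexity of $g$,
\[
\begin{split}
g(x^+)&\le g(y)+\inp{\nabla g(y)}{x^+-y}+\theta KD_\Phi(z^+,z)\\
&\le(1-\theta)g(x)+\theta g(X)+\theta\inp{\nabla g(y)}{z^+-X}+\theta KD_\Phi(z^+,z).
\end{split}
\]
By the convexity of $\Phi$,
\[
\Phi(x^+)\le(1-\theta)\Phi(x)+\theta\big(\Phi(X)+\inp{\nabla\Phi(z^+)}{z^+-X}-D_\Phi(X,z^+)\big).
\]
Add the two inequalities and expand $D_\Phi(z^+,z)$ by \eqref{eq:three} with $c=X$. With
\[
p_t=\nabla g(y)+(1+K)\nabla\Phi(z^+)-K\nabla\Phi(z),
\]
we obtain
\[
f(x^+)+\theta(1+K)D_\Phi(X,z^+)\le(1-\theta)f(x)+\theta f(X)+\theta KD_\Phi(X,z)+\theta\inp{p_t}{z^+-X}.
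\]
Now subtract $f(X)+\inp{\nabla f(X)}{x^+-X}$ from both sides, and use $x^+-X=(1-\theta)(x-X)+\theta(z^+-X)$. Writing $e_t=z_t^{k+1}-X_t$, this gives
\begin{equation}\label{eq:onestep}
D_f(x^+,X)+\theta(1+K)D_\Phi(X,z^+)\le(1-\theta)D_f(x,X)+\theta KD_\Phi(X,z)+\theta\inp{p_t-\nabla f(X_t)}{e_t}.
\end{equation}

The optimality condition in \eqref{eq:tmd} is $(z_t^{k+1}-z_{t-1}^{k+1})/h+p_t=\sqrt{2/h}\,\zeta_t$. Subtracting \eqref{eq:implicit} cancels the noise and leaves
\[
p_t-\nabla f(X_t)=-(e_t-e_{t-1})/h,\qquad e_0=0 .
\]
By \eqref{eq:monotone}, the last terms in \eqref{eq:onestep} sum over $t$ to at most $-\theta|e_\tau|^2/(2h)$. Finally, both $1-\theta$ and $K/(1+K)$ are at most $1-1/\Gamma$.
\end{proof}

The Lyapunov function is built from Bregman divergences, but the proposition also controls the \emph{Euclidean} error at the endpoint. This is why no strong convexity of $\Phi$ is needed.

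\section{Discretization Analysis}
It remains to show that \eqref{eq:prox} produces an accurate sample in polynomially many steps without any bound on $\nabla f$. Define the Moreau envelope and its Gibbs measure by
\[
f_h(u)=\min_x\Big\{f(x)+\frac{|x-u|^2}{2h}\Big\},\qquad Z_h=\int_{\R^d}e^{-f_h},\qquad \pi_h=Z_h^{-1}e^{-f_h}.
\]
The bias turns out to be controlled by the single ratio $Z_h/Z$.

\begin{lemma}\label{lem:volume}
Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold and suppose that $c=(d+\Delta)\sqrt h/r\le1/2$. Then $1\le Z_h/Z\le1+4c$.
\end{lemma}
\begin{proof}
The lower bound follows from $f_h\le f$. For $a>0$ put $s=a/(r+a)$. If $|x-u|\le a$, then
\[
(1-s)u+sx_0=(1-s)x+s\Big(x_0+\frac ra(u-x)\Big),
\]
and the last point lies in $B(x_0,r)$. Since $f\ge0$, convexity gives $f((1-s)u+sx_0)\le f(x)+s\Delta$. Thus $e^{-f(x)}\le\psi_a(u)$, where $\psi_a(u)=e^{s\Delta-f((1-s)u+sx_0)}$. By a change of variables,
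\[
\int\psi_a=e^{s\Delta}(1+a/r)^dZ\le e^{(d+\Delta)a/r}Z .
\]
Let $A\ge0$ be a random variable with $\Pr(A\ge a)=e^{-a^2/2}$. For all $x$ and $u$,
\[
e^{-f(x)-|x-u|^2/(2h)}=e^{-f(x)}\Pr\big(\sqrt hA\ge|x-u|\big)\le\E\,\psi_{\sqrt hA}(u).
\]
Take the supremum over $x$ and integrate over $u$. We get
\[
Z_h/Z\le\E e^{cA}=1+c\int_0^\infty e^{ca-a^2/2}\,da\le1+c\sqrt{2\pi}\,e^{c^2/2}\le1+4c .\qedhere
\]
\end{proof}

For $\varepsilon\in(0,1/2]$ we choose
\begin{equation}\label{eq:params}
h=\Big(\frac{\varepsilon^2r}{32(d+\Delta)}\Big)^2,\qquad
T=\Big\lceil\frac{4C_0d^2R^2}{h\varepsilon^2}\Big\rceil=O\Big(\frac{d^2(d+\Delta)^2R^2}{r^2\varepsilon^6}\Big).
\end{equation}

\begin{lemma}\label{lem:euler}
Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold, and let $h,T$ be given by \eqref{eq:params}. Then $\TV(X_\tau+\sqrt{2h}\,\zeta,\pi)\le\varepsilon/2$.
\end{lemma}
\begin{proof}
We use the evolution variational inequality for the heat flow \cite[Lemma 5]{DMM}. If $\rho,\nu$ have finite second moments, $\cH(\nu)$ is finite, and $\rho'=\rho*\mathcal N(0,2hI)$, then
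\[
W_2^2(\rho',\nu)\le W_2^2(\rho,\nu)-2h\big(\cH(\rho')-\cH(\nu)\big).
\]
We apply it with $\rho$ the law of $X_{t-1}$ and $\nu=\pi$, so that $\rho'$ is the law of $U_t$.

The objective in \eqref{eq:prox} is $1/h$-strongly convex. Hence, for every $v$,
\[
|X_t-v|^2\le|U_t-v|^2-2h\big(f_h(U_t)-f(v)\big).
\]
Let $v\sim\pi$ be optimally coupled with $U_t$, take expectations, and combine with the previous inequality. Since
\[
\E f_h(U_t)+\cH(U_t)=\KL(U_t\,|\,\pi_h)-\log Z_h,\qquad \int f\,d\pi+\cH(\pi)=-\log Z,
\]
we obtain
\[
W_2^2(X_t,\pi)\le W_2^2(X_{t-1},\pi)-2h\KL(U_t\,|\,\pi_h)+2h\log(Z_h/Z).
\]
The law $\bar\rho$ of $X_\tau+\sqrt{2h}\,\zeta$ is the average of the laws of $U_1,\dots,U_T$. Summing over $t$ and using the convexity of $\KL$, Lemma~\ref{lem:basic}(iii) and Lemma~\ref{lem:volume},
\[
\KL(\bar\rho\,|\,\pi_h)\le\frac{C_0d^2R^2}{2hT}+\log\frac{Z_h}Z\le\frac{\varepsilon^2}8+\frac{\varepsilon^2}8 .
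\]
Pinsker's inequality gives $\TV(\bar\rho,\pi_h)\le\varepsilon/\sqrt8$. Moreover $\pi_h\ge(Z/Z_h)\pi$, so $\TV(\pi_h,\pi)\le1-Z/Z_h\le\varepsilon^2/8$. The sum of the two bounds is at most $\varepsilon/2$.
\end{proof}

We can now state the main result of the paper.
\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold and let $\varepsilon\in(0,1/2]$. Run TMD with the parameters \eqref{eq:params} for
\[
\bar k=\big\lceil2\Gamma\log(3\Gamma T/\varepsilon)\big\rceil=O\big(\Gamma\log(\Gamma d\Lambda/\varepsilon)\big)
\]
rounds of width $T$. Then $\TV(\widehat X,\pi)\le\varepsilon$. On the network this takes at most $2\bar k\diam(\mathcal G)$ communication steps. In particular, one may take $\Gamma=\kappa$ in case (a) of Remark~\ref{rem:cases} and $\Gamma=2\sqrt\kappa$ in case (b).
\end{theorem}
\begin{proof}
The parameters satisfy the hypotheses of Lemma~\ref{lem:V0}. By that lemma and Proposition~\ref{prop:contract},
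\[
\frac1{2h}\E|z_\tau^{\bar k}-X_\tau|^2\le\frac{e^{-\bar k/\Gamma}}\theta\,\E V_0\le2\Gamma^2T^2e^{-\bar k/\Gamma}\le\frac{\varepsilon^2}4 .
\]
The vector $\zeta$ is independent of $(z_\tau^{\bar k},X_\tau)$, and $\TV(\mathcal N(a,2hI),\mathcal N(b,2hI))\le|a-b|/\sqrt{2h}$. By Cauchy--Schwarz, $\TV(\widehat X,X_\tau+\sqrt{2h}\,\zeta)\le\varepsilon/2$. Lemma~\ref{lem:euler} completes the proof.
\end{proof}

\subsection{Choosing the Preconditioner}
The number of rounds in Theorem~\ref{thm:main} depends on $\Lambda$ logarithmically, but the width depends on it polynomially. Assumptions \ref{ass:mirror} and \ref{ass:model} are invariant under affine changes of variables. We are therefore free to choose the Euclidean structure in \eqref{eq:implicit}, and we can learn a good one from samples of a nearby distribution.

\begin{lemma}\label{lem:round}
Let $F,F'\ge0$ be convex functions on $\cD$ with infima at most $1$, such that $e^{-F}$ is integrable and
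\begin{equation}\label{eq:comparable}
F'\le2F+1,\qquad F\le2F'+1 .
\end{equation}
Let $\hat m$ and $\hat\Sigma$ be the empirical mean and covariance of $M=\lceil Cd^2/\delta\rceil$ independent samples from the law proportional to $e^{-F}$, where $\delta\in(0,1)$. With probability at least $1-\delta$, the function $F'$ satisfies Assumption~\ref{ass:init} in the coordinates $\hat\Sigma^{-1/2}(x-\hat m)$, with $x_0=0$, $r=1/40$, $\Delta=C_1d$ and $R=C_2d^{3/2}$.
\end{lemma}

\begin{theorem}\label{thm:precond}
Let Assumptions \ref{ass:mirror}--\ref{ass:init} hold, let $\varepsilon\in(0,1/2]$, and put $\ell=1+\log\Lambda$. One can sample from $\pi$ to total variation error $\varepsilon$ in $O(\Gamma\ell\log(\Gamma d\ell/\varepsilon))$ rounds whose width is polynomial in $d$, $\ell$ and $1/\varepsilon$. As before, computations that do not involve $\nabla f$ are not counted.
\end{theorem}
\begin{proof}
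Put $q(x)=(1+|x-x_0|^2/r^2)^{1/2}-1$, $a=\lceil\log_2\Lambda\rceil$ and $\beta=2^{-\lceil\log_2\Delta\rceil}$. Consider the sequence of $J=O(\ell)$ potentials
\[
\beta f+q,\quad\beta f+\tfrac12q,\quad\dots,\quad\beta f+2^{-a}q,\quad\beta f,\quad2\beta f,\quad\dots,\quad f .
\]
Each has the form $cf+c'q$. It satisfies Assumptions \ref{ass:mirror} and \ref{ass:model} with mirror map $c\Phi+c'q$ and the same $\theta$ and $K$, and its gradient is obtained from that of $f$. Each is nonnegative, and its infimum is at most $1$ because $\beta f(x_0)\le1$.

Consecutive potentials satisfy \eqref{eq:comparable}. This is clear except at the step where $q$ is dropped. There Lemma~\ref{lem:basic}(ii) gives
\[
2^{-a}q\le2^{-a}(R/r)(1+f)\le\frac{1+f}{2\Delta}\le1+\beta f .
\]

The first potential satisfies Assumption~\ref{ass:init} with $\Delta=2$ and $R=5r$. Let $\delta=\varepsilon/(4J)$. Given coordinates for one potential, run $M$ independent copies of TMD in the same rounds, each with accuracy $\delta/M$. Except with probability $\delta$, their outputs can be coupled to agree with exact samples. Lemma~\ref{lem:round} then supplies coordinates for the next potential, except with a further probability $\delta$. If a run cannot be started because $\hat\Sigma$ is singular or $\hat m\notin\cD$, we output an arbitrary point.

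The parameters supplied by Lemma~\ref{lem:round} depend only on $d$, so they do not deteriorate along the sequence. For the last potential $f$, run TMD once with accuracy $\varepsilon/2$. The total error is at most $2\delta J+\varepsilon/2=\varepsilon$. By Theorem~\ref{thm:main}, each of the $J$ phases takes $O(\Gamma\log(\Gamma d\ell/\varepsilon))$ rounds of width polynomial in $d$ and $1/\delta$.
\end{proof}

\section{A Lower Bound on the Number of Rounds}
Case (b) of Remark~\ref{rem:cases} shows that some geometries allow acceleration. We now show that relative smoothness alone does not. Let $\cD$ be the set of real symmetric positive definite $n\times n$ matrices of trace one, with the Frobenius metric, so that $d=n(n+1)/2-1$. The matrix entropy
\[
S(X)=\tr(X\log X)\in[-\log n,0]
\]
satisfies Assumption~\ref{ass:mirror}, and $D_S(X',X)=\tr X'(\log X'-\log X)$.

For an integer $m\ge1$ put $\delta=1/(4m(m+1))$ and $\chi(w)=w+w^2/2$. For $p\in[0,\infty)^m$ define
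\begin{equation}\label{eq:G}
G(p)=\max_w\Psi(w,p),\qquad\Psi(w,p)=-\sum_{j=1}^m\big(\chi(w_j)p_j+j\delta w_j\big),
\end{equation}
where $w$ ranges over the probability simplex. The function $G$ is convex, being a maximum of affine functions. When all $p_j>0$ the maximizer $w(p)$ is unique, and Danskin's theorem gives $\partial_jG(p)=-\chi(w_j(p))$. For unit vectors $u_1,\dots,u_m\in\R^n$ put $p_j(X)=u_j^\top Xu_j$ and $g_u(X)=G(p(X))$.

\begin{lemma}\label{lem:hard}
\begin{itemize}
\item[(i)] If $\sum_ju_ju_j^\top\preceq2I$, then $0\le D_{g_u}\le16D_S$ on $\cD$.
\item[(ii)] If $X\in\cD$ and $p_k(X)<\delta/2$, then $g_u(X)$ and $\nabla g_u(X)$ are unchanged when the maximum in \eqref{eq:G} is restricted to $w$ supported on $\{1,\dots,k\}$. The restricted function depends only on $u_1,\dots,u_k$.
\item[(iii)] If $u$ is uniform on the sphere and $X\succeq0$ has trace one, then $\Pr(u^\top Xu\ge\lambda)\le\sqrt2\,e^{-n\lambda/4}$.
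\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $p=p(X)$ and $p'=p(X')$ have maximizers $w$ and $w'$. Put $s_j=|w_j'-w_j|\le1$ and $\eta_j=|p_j'-p_j|$. Since $\Psi$ is affine in its second argument,
\[
\begin{split}
D_G(p',p)&=\Psi(w',p')-\Psi(w,p')\\
&=\Psi(w',p)-\Psi(w,p)-\sum_j\big(\chi(w_j')-\chi(w_j)\big)(p_j'-p_j)
\le\sum_j\Big(2s_j\eta_j-\frac12p_js_j^2\Big).
\end{split}
\]
The inequality uses the optimality of $w$, the fact that $-\Psi(\cdot,p)$ has Hessian $\mathrm{diag}(p)$, and $|\chi'|\le2$ on $[0,1]$. Each summand is at most
\[
2\min\Big\{\frac{\eta_j^2}{p_j},\eta_j\Big\}\le\frac{4\eta_j^2}{\max\{p_j,p_j'\}}\le8\kl(p_j',p_j),
\]
where $\kl(a,b)=a\log(a/b)-a+b\ge0$ and the last step is Taylor's theorem.

The matrices $E_j=u_ju_j^\top/2$ and $E_0=I-\sum_{j\ge1}E_j$ are positive semidefinite and sum to $I$. For any such family, the monotonicity of quantum relative entropy \cite{Lin} states that $D_S(X',X)\ge\sum_{j\ge0}\kl(\tr E_jX',\tr E_jX)$. The right side is at least $\frac12\sum_{j\ge1}\kl(p_j',p_j)$, which proves (i).

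(ii) Suppose that $w_j(p)>0$ for some $j>k$. Moving weight from $j$ to $k$ increases $\Psi$ at the rate
\[
(1+w_j)p_j+j\delta-(1+w_k)p_k-k\delta\ge\delta-2p_k>0,
\]
which contradicts optimality. So the restricted problem has the same maximizer, and hence the same value and gradient.

(iii) For a unit vector $e$, the moments of $n\inp ue^2$ are at most those of a squared standard Gaussian. Hence $\E e^{n\inp ue^2/4}\le\sqrt2$. Jensen's inequality over the spectral decomposition of $X$ gives $\E e^{nu^\top Xu/4}\le\sqrt2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $n\ge\kappa^4$, and suppose that $m=\lfloor(\kappa-1)/(64\log n)\rfloor\ge1$. There is a positive multiple $\Phi$ of $S$ with the following property. Consider any randomized algorithm that knows $\Phi$, uses fewer than $m$ rounds, and evaluates $f$ and $\nabla f$ at no more than $e^{\sqrt n}$ points of $\cD$. Then its output has total variation distance greater than $1/2$ from $\pi$ for some $f$ with $D_\Phi\le D_f\le\kappa D_\Phi$. This $f$ satisfies Assumption~\ref{ass:init} with $x_0=I/n$, $r=1/(2n)$, $R=2$ and $\Delta=12m(d+3)$.
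\end{theorem}
\begin{proof}
Put $\beta=4m(d+3)$, $\Phi=\beta S/(4m\log n)$ and $f_u=\Phi+\beta g_u$, and let $\pi_u$ be the corresponding target. Draw $u_1,\dots,u_m$ independently and uniformly from the sphere. The hypotheses imply that $m^2\le\sqrt n/4096$.

\emph{The instance is admissible.} Let $\mathcal E$ be the event that $|\inp{u_i}{u_j}|\le1/m$ for all $i\ne j$. By Lemma~\ref{lem:hard}(iii), its complement has probability at most $\sqrt2\,m^2e^{-n/(4m^2)}\le1/100$. On $\mathcal E$ the Gram matrix of the $u_j$ has norm at most $2$, so Lemma~\ref{lem:hard}(i) gives
\[
0\le\beta D_{g_u}\le64m\log n\cdot D_\Phi\le(\kappa-1)D_\Phi .
\]
On $\cD$ we have $-2\le g_u\le0$ and $-\beta/4\le\Phi\le0$. Also $B(x_0,r)\subset\cD\subset B(x_0,1)$. So Assumption~\ref{ass:init} holds with $\Delta=3\beta$.

\emph{A sample must be correlated with $u_m$.} At $X=\frac1m\sum_ju_ju_j^\top$, which lies in the closure of $\cD$, every $p_j$ is at least $1/m$. Hence $f_u^\star\le-\beta/m$. If instead $p_m(X)<\delta/2$, then placing all the weight in \eqref{eq:G} on the index $m$ gives $g_u(X)\ge-(m+1)\delta=-1/(4m)$. Since $\Phi\ge-\beta/(4m)$, it follows that
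\[
f_u(X)-f_u^\star\ge\frac\beta{2m}=2(d+3).
\]
By Lemma~\ref{lem:basic}(iii), the set $A_u=\{X\in\cD:p_m(X)\ge\delta/2\}$ therefore satisfies $\pi_u(A_u)\ge1-e^{-3}>0.95$ on $\mathcal E$.

\emph{Each round reveals at most one direction.} Consider a modified run in which the queries of round $k$ are answered by the restricted function of Lemma~\ref{lem:hard}(ii) with index $k$. In this run the queries of round $k$ are independent of $u_k$, and the output is independent of $u_m$. We have $n\delta/8\ge n/(64m^2)\ge64\sqrt n$. By Lemma~\ref{lem:hard}(iii) and a union bound, except with probability
\[
(e^{\sqrt n}+1)\sqrt2\,e^{-64\sqrt n}\le1/100,
\]
every query of every round $k$ has $p_k<\delta/2$, and the output lies outside $A_u$. On this event, Lemma~\ref{lem:hard}(ii) and induction on $k$ show that the modified run coincides with the true run.

So the true output lies in $A_u$ with probability at most $1/100$, on average over $u$. For some $u\in\mathcal E$ this probability is at most $1/10$, and then the total variation error is at least $0.85$.
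\end{proof}

For these instances $\Lambda$ is polynomial in $d$. Theorem~\ref{thm:main} solves them to constant accuracy in $O(\kappa\log d)$ rounds of polynomial width, so the two bounds agree up to a factor $O(\log^2d)$.

\section{Discussion}
Measured in rounds of gradient evaluations, sampling under relative smoothness costs the same as mirror descent, up to logarithmic factors, for every mirror map. The bias of the discretization is removed by refining the trajectory, and this refinement enters the number of rounds only through a logarithm.

The saving is in the number of exchanges, not in their volume. A message is a trajectory whose length is polynomial in $d$ and $1/\varepsilon$, and the root performs that many proximal steps in sequence. We have not tried to optimize the exponents in \eqref{eq:params}, and we make no claim about practical performance. The main question left open is whether messages of nearly $d$ numbers suffice for an arbitrary mirror map.

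The lower bound counts rounds of gradient evaluations, and it comes from the difficulty of reaching the region where $\pi$ is concentrated. It does not apply when the mode is given. It also does not bound the communication of protocols in which agents query their own functions adaptively between messages.

\appendix
\section{Auxiliary results}\label{app}

\paragraph{Proof of Lemma \ref{lem:basic}.}
(i) Both objectives are closed and strongly convex, so each has a unique minimizer. Each is the sum of a positive multiple of $\Phi$ and a differentiable convex function on $\cD$. Consider a segment from a boundary point to a point of $\cD$. By essential smoothness, the inward derivative of $\Phi$ along it tends to $-\infty$ at the boundary point \cite[Lemma 26.2]{Roc}. The inward derivative of the other summand is bounded above, by convexity. Hence no boundary point is a minimizer.

(ii) By convexity, $f(x_0)+r|\nabla f(x_0)|\le\max_{B(x_0,r)}f\le\Delta$. On the sphere $|x-x_0|=R$ we have $f\ge f(x_0)+1$. By convexity along rays, $f(x)\ge f(x_0)+|x-x_0|/R$ whenever $|x-x_0|\ge R$. Since $f\ge0$, both claims follow.

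(iii) By (ii), $Z$ is finite and $f$ has a minimizer $x^\star$. From $f((x+x^\star)/2)\le f(x)/2$ we get $\int e^{-f/2}\le2^dZ$. Thus $\int e^{f/2}d\pi\le2^d$, and Markov's inequality gives the tail bound. Integrating it gives $\int(1+f)^2d\pi\le C_0d^2$, and the second moment bound follows from (ii). \qed

\paragraph{Proof of Lemma \ref{lem:round}.}
The statement is affine invariant, so we may assume that the law $\nu\propto e^{-F}$ has mean zero and identity covariance. We use two standard facts about such log-concave laws. The first is $\int|x|^4d\nu\le Cd^2$. The second is that on $B(0,1/9)$ the density is at least $e^{-Cd}$ times its supremum \cite[Theorem 5.14]{LV}.

By the first fact, the empirical mean and the empirical second moment matrix have mean square errors at most $d/M$ and $Cd^2/M$, the latter in Frobenius norm. For a large enough constant in $M$, Markov's inequality shows that with probability at least $1-\delta$,
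\[
|\hat m|\le\tfrac1{20},\qquad\tfrac12I\preceq\hat\Sigma\preceq2I .
\]
On this event, $\hat m+\hat\Sigma^{1/2}B(0,1/40)$ lies in the interior of $B(0,1/9)$, and hence in $\cD$. By the second fact and \eqref{eq:comparable}, $F'\le C_1d=:\Delta$ there.

Now suppose that $F'(z)\le\inf F'+\Delta+1$. Then $F(z)\le\lambda:=2\Delta+5$. Let $B=B(0,2\sqrt d)$, so that $\nu(B)\ge3/4$, and put $s=1/(2(d+\lambda))$. Since $F\ge0$, convexity gives $F((1-s)x+sz)\le F(x)+s\lambda$ for every $x$. Therefore
\[
\nu\big((1-s)B+sz\big)\ge(1-s)^de^{-s\lambda}\nu(B)\ge\tfrac38 .
\]
The complement of $B$ has mass at most $1/4$, so the set $(1-s)B+sz$ meets $B$. This forces $s|z|\le4\sqrt d$, that is, $|z|\le8\sqrt d\,(d+\lambda)$. In the new coordinates $z$ has norm at most $\sqrt2(|z|+1/20)$, which is less than $C_2d^{3/2}$ for a suitable $C_2$. \qed

\end{document}
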